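# DeepAveragers under Partial Coverage: Minimax-Optimal Offline Reinforcement Learning with Derived Non-Parametric MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the Deep Averagers with Costs MDP (DAC-MDP), a nearest-neighbor model for offline reinforcement learning (RL) that charges a cost for moving away from the data. Its published guarantee needs data near every state-action pair and shows no benefit from the cost. We prove that data near a single comparator policy suffices. When the model's values are floored at zero and the dynamics are smooth, we also remove the ambient dimension and reduce the leading sampling error from $H^2/\sqrt k$ to $H^{3/2}/\sqrt k$, for effective horizon $H$ and $k$ neighbors. A variant with disjoint neighborhoods needs only Lipschitz Bellman completeness. In any complete separable metric space, it reaches every accuracy $\varepsilon$ from $\tilde O(\kappa nH^3/\varepsilon^2)$ independent transitions. Here $\kappa$ is the single-policy concentrability, and $n$ is the covering number of the comparator's occupancy at a scale of order $\varepsilon/(HL)$, for Lipschitz constant $L$. A lower bound shows that this is optimal up to logarithms.

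## 1 Introduction

Nearest-neighbor models turn a static dataset into a finite MDP that a planner can solve exactly. Shrestha et al. (2021) made this practical for offline RL with the DAC-MDP, which averages over $k$ neighbors and subtracts $C$ times their distance. Their main theorem states that the resulting policy $\tilde\pi$ satisfies, with probability $1-\delta$,

$$V^{\tilde\pi}\ \ge\ V^*-2H\Big(L\,\bar d_{max}+Q_{max}\sqrt{\tfrac1{2k}\ln\tfrac{2M_{N,k}}{\delta}}\Big).\tag{1}$$

Here $H=1/(1-\gamma)$, $L$ is a Lipschitz constant, and $\bar d_{max}$ is the worst average neighbor distance over all state-action pairs. The largest model value $Q_{max}$ can be of order $H$, and $M_{N,k}$ counts the distinct neighbor sets.

The aim of this paper is to find the right form of this guarantee. Two obstacles stand in the way. First, the cost cancels out of (1), so one poorly covered region makes the bound vacuous even if no good policy goes there. Second, the model's value function is computed from the samples on which it is evaluated. The proof of (1) applies Hoeffding's inequality as though the two were independent. Tabular leave-one-out arguments do not repair this directly, because neighbor sets overlap.

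Our first contribution addresses both obstacles for the unchanged DAC-MDP, under its original smoothness hypothesis. We show that solving the model is a uniformly stable algorithm, which restores concentration. A cost $C\ge L$ then replaces $\bar d_{max}$ by the average distance along any comparator policy (Theorem 3.1).

Our second contribution is to sharpen the sampling error. With values floored at zero, we gain a factor $\sqrt H$ in the leading term and eliminate $M_{N,k}$ (Theorem 3.2). With disjoint neighborhoods, we also eliminate the lower-order term and the choice of $k$, under a smoothness condition that allows deterministic dynamics (Theorem 3.3).

Finally, we prove a matching lower bound (Theorem 3.5). For example, on $[0,1]^D$ with a terminal state and two actions, the minimax sample complexity under single-policy concentrability $\kappa$ is

$$\tilde\Theta\Big(\frac{\kappa\,L^D}{(1-\gamma)^{D+3}\,\varepsilon^{D+2}}\Big).$$

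To our knowledge, no earlier guarantee for Lipschitz MDPs under partial coverage is optimal jointly in coverage, accuracy and horizon.

## 2 Formal Preliminaries

The state space $\mathcal S$ is a complete separable metric space with metric $d$, the action set $\mathcal A$ is finite, and $\gamma\in(0,1)$. We write $x=(s,a)$. Pairs with different actions are at infinite distance, and a function of $x$ is *$L$-Lipschitz* if it is $L$-Lipschitz in $s$ for each $a$. All functions and kernels are Borel, and ties are broken by index.

Playing $x$ produces an outcome $z=(r,s')\in[0,1]\times\mathcal S$ with law $P_x$. Let $R(x)$ be the mean reward and $TV(x)$ the mean of $V(s')$. With $V_Q(s)=\max_aQ(s,a)$, the Bellman operator is

$$B[Q]=R+\gamma TV_Q .$$

For a start distribution $\mu$, put $V(\mu)=\int V\,d\mu$. A policy $\pi$ has value function $V^\pi$ and occupancy $\nu^\pi=(1-\gamma)\sum_t\gamma^t\Pr^\pi_\mu((s_t,a_t)\in\cdot)$. Expectation over $x\sim\nu^\pi$ is written $\mathbb E_\pi$.

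The dataset is $\{(x_i,r_i,s'_i)\}_{i\le N}$. The source pairs $x_i$ are arbitrary. Given all of them, the outcomes $z_i=(r_i,s'_i)$ are independent with laws $P_{x_i}$. This covers fixed designs and i.i.d. transitions, but not consecutive transitions of one trajectory. Throughout, $\delta\in(0,1)$, $\iota=\ln(8N^2/\delta)$, and $c$ denotes a sufficiently large universal constant that may change between occurrences.

Apart from the original hypothesis, which appears in Theorem 3.1, we use two smoothness conditions with $L>0$.

- **(S1)** $B[Q]$ is $L$-Lipschitz for every $Q$ with values in $[0,H]$.
- **(S2)** $B[Q]$ is $L$-Lipschitz for every $L$-Lipschitz $Q$ with values in $[0,H]$.

Suppose $R$ is $L_R$-Lipschitz. If the next-state law is $L_T$-Lipschitz in total variation, then (S1) holds with $L=L_R+HL_T$. The weaker condition (S2) is Bellman completeness of the Lipschitz class. It also holds, with $L=L_R/(1-\gamma L_W)$, if the next-state law is $L_W$-Lipschitz in 1-Wasserstein distance and $\gamma L_W<1$.

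## 3 Deep Averagers with Costs under Partial Coverage

### 3.1 Model Definitions

For an index set $I$, let $d_I(x)=\frac1{|I|}\sum_{i\in I}d(x,x_i)$. For $1\le k\le N$, let $kNN(x)$ index the $k$ source pairs nearest to $x$, and let $\rho_k(x)$ be the distance to the $k$-th. Put $\rho_0=0$, $\bar d(x)=d_{kNN(x)}(x)$ and $\bar d_{max}=\sup_x\bar d(x)$.

**DAC-MDP.** The optimal Q-function of the model of Shrestha et al. is the bounded solution of

$$\tilde Q(x)=\frac1k\sum_{i\in kNN(x)}\big(r_i+\gamma V_{\tilde Q}(s'_i)\big)-C\bar d(x).\tag{2}$$

**Floored DAC-MDP.** True values are nonnegative, so we may take the positive part in each backup:

$$Q^+(x)=\Big[\frac1k\sum_{i\in kNN(x)}\big(r_i+\gamma V_{Q^+}(s'_i)\big)-C\bar d(x)\Big]_+ .\tag{3}$$

An action with fewer than $k$ samples has $\bar d=\infty$ and receives the value zero.

**Block DAC-MDP.** This variant averages over disjoint sets of many sizes. Let $J=\lfloor\log_2N\rfloor+1$.

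1. For each level $j\ge0$ with $K_j=J2^j\le N$, scan the $x_i$ with $\rho_{K_j}(x_i)<\infty$ in increasing order of that radius. Keep the $K_j$-nearest-neighbor set of $x_i$ if it misses all sets already kept at level $j$.
2. From each set kept at level $j$, select $2^j$ indices, so that the selections are pairwise disjoint across all levels. Lemma A.5 shows that this is possible. The selections are the *blocks*.

For a block $I$ and $y\in[0,H]^I$, let $\bar y$ be the mean of $y$ and $\hat\sigma^2=\frac1{|I|}\sum_{i\in I}(y_i-\bar y)^2$. Define

$$\Phi_I(y)=\bar y-\alpha\sqrt{\hat\sigma^2+\alpha^2H^2},\qquad \alpha=4\sqrt{\iota/|I|}.$$

Each pair uses the block that is best after paying for distance:

$$\hat Q(x)=\Big[\max_{\text{blocks }I}\Big\{\Phi_I\big((r_i+\gamma V_{\hat Q}(s'_i))_{i\in I}\big)-C\,d_I(x)\Big\}\Big]_+ .\tag{4}$$

An empty maximum is $-\infty$. Equations (3) and (4) define $\gamma$-contractions on $[0,H]$-valued functions (see Appendix A.4 for the latter). We write $\tilde\pi,\pi^+,\hat\pi$ for the greedy policies of the three models.

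### 3.2 Performance Lower Bounds

We begin with the original model and hypothesis. All proofs are in the Appendix.

**Theorem 3.1.** *Suppose $\bar d_{max}<\infty$ and $C\ge0$. Put $\Delta=H(1+C\bar d_{max})$ and $p=\ln(8M_{N,k}/\delta)$. With probability at least $1-\delta$, if $B[\tilde Q]$ is $L$-Lipschitz, then for all $\pi$ and $\mu$,*

$$V^{\tilde\pi}(\mu)\ge V^\pi(\mu)-H\Big((L+C)\,\mathbb E_\pi\bar d+(L-C)_+\,\bar d_{max}\Big)-cH\Delta\Big(\sqrt{\frac pk}+\frac{Hp\ln(2k)}{k}\Big).$$

For $C\le L$, the distance term is never larger than the one in (1). At $C=L$ it equals $2HL\,\mathbb E_\pi\bar d$. For $C>L$ some dependence on $C$ is necessary, and Section 4 shows that (1) is false in that range. The factor $\Delta$ bounds the range of $\tilde Q$, which can be negative, and takes the place of $Q_{max}$.

The sampling term still involves the whole space through $\Delta$ and $M_{N,k}$. The next theorem removes both and improves the horizon dependence.

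**Theorem 3.2.** *Assume (S1) and $C\ge2L$. For any fixed $\pi$ and $\mu$, with probability at least $1-\delta$,*

$$V^{\pi^+}(\mu)\ge V^\pi(\mu)-H\,\mathbb E_\pi\min\{2C\bar d,\,H\}-c\Big(\sqrt{\frac{H^3\iota}{k}}+\frac{H^3\iota^2}{k}\Big).$$

A sampling error of $\varepsilon\le1$ now takes $k=\tilde O(H^3/\varepsilon^2)$ neighbors. In the worst case, (1) asks for order $H^4\ln(M_{N,k})/\varepsilon^2$. Regions that the comparator avoids may contain no data at all.

The block model competes with every choice of $k$, including choices that vary from point to point.

**Theorem 3.3.** *Assume (S2) and $C\ge L$. With probability at least $1-\delta$, we have $V^{\hat\pi}\ge V_{\hat Q}$ everywhere, and for all $\pi$, all $\mu$ and all functions $k:\mathcal S\times\mathcal A\to\{0,\dots,N\}$,*

$$V^{\hat\pi}(\mu)\ge V^\pi(\mu)-21\,CH\,\mathbb E_\pi\big[\rho_{k(x)}(x)\big]-c\sqrt{H^3\,\mathbb E_\pi\min\{1,\ \iota^2/k(x)\}} .$$

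### 3.3 Sample Complexity

Now let the $x_i$ be i.i.d. from a distribution $\omega$. Fix $\mu$ and a comparator $\pi$ with $\nu^\pi\le\kappa\omega$. Let $n(\rho)$ be the least number of sets of diameter at most $\rho$ whose union has full $\nu^\pi$-measure.

**Corollary 3.4.** *In each case below, the learned policy has value at least $V^\pi(\mu)-\varepsilon$ with probability at least $1-2\delta$.*

*(a) Block DAC-MDP: (S2) holds, $C=L$, $\varepsilon\in(0,H]$, and*

$$N\ge c\,\kappa\;n\!\Big(\frac{\varepsilon}{42HL}\Big)\,\frac{H^3\iota^2}{\varepsilon^2}.$$

*(b) Floored DAC-MDP: (S1) holds with $L\ge1$, and $n(\rho)\le n_0\rho^{-D}$ for all $\rho\le1$, where $D\ge2$. Further, $\varepsilon\in(0,1]$, $C=2L$, $k=\lceil cH^3\iota^2/\varepsilon^2\rceil$, and, for a constant $c_D$ depending only on $D$,*

$$N\ge c_D\,\kappa\,n_0\,\frac{L^DH^{D+3}\iota^2}{\varepsilon^{D+2}}.$$

The dimension $D$ is that of the comparator's occupancy, which may be far below that of the representation. In part (a), the algorithm does not need to know $\kappa$, $n(\cdot)$ or $\varepsilon$. Both rates are optimal up to logarithms, by the following theorem.

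**Theorem 3.5.** *Let $\gamma\ge1/2$, $\kappa\ge3$, $L>0$ and $0<\varepsilon\le H/80$. Suppose $\mathcal S$ has a state $\dagger$ at distance at least $H/L$ from all others, and $n$ further states at pairwise distance at least $80\varepsilon/(HL)$. Then there are $\mu$, $\omega$ and a family of two-action MDPs on $\mathcal S$ with the following properties.*

1. *Each member satisfies (S1) and has an optimal policy whose occupancy is at most $\kappa\omega$ and is supported on $n+1$ pairs.*
2. *If $N\le\kappa nH^3/(3\cdot10^5\varepsilon^2)$, then every algorithm returning a stationary, possibly randomized, policy has value below $V^*(\mu)-\varepsilon$ with probability at least $1/7$ on some member.*

Thus, on any space with such a terminal state, the minimax sample complexity lies between $\kappa H^3/\varepsilon^2$ times a packing number and the same factor times a covering number, up to logarithms. Both numbers are taken at scale $\Theta(\varepsilon/(HL))$. On $[0,1]^D$ with $\varepsilon\le HL$, both have order $(HL/\varepsilon)^D$, which gives the rate in the introduction.

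**Practical Issues.** All three models are determined by their values at the $N$ observed next states, so finite value iteration solves them. The floor adds one comparison per backup. The blocks are computed once, by neighbor queries and a bipartite matching. Choosing $C$ requires an upper bound on $L$.

## 4 Illustrative Cases

Two small cases show the role of the cost. Take states $0$ and $1$ at distance one. The agent starts at $0$, every transition leads to $0$, and rewards are deterministic. The dataset has $k$ samples of $(1,a_1)$ and $k$ samples of $(0,a_2)$. Then

$$\tilde Q(0,a_1)-\tilde Q(0,a_2)=R(1,a_1)-C-R(0,a_2).$$

*Case 1: A Cost That Is Too Small.* Let $R(s,a_1)=s$ and $R(s,a_2)=1/2$, so (S1) holds with $L=1$. The optimal policy plays $a_2$ and has $\mathbb E_\pi\bar d=0$. If $C<1/2$, the model plays $a_1$ and loses $H/2$ for every $k$. A cost of order $L$ is therefore necessary for a single-policy guarantee.

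*Case 2: A Cost That Is Too Large.* Let $R(s,a_1)=1$, $R(s,a_2)=0$ and $C=2$. The model plays $a_2$ and loses $H$ for every $k$. However, $B[\tilde Q]$ is constant in $s$, $Q_{max}=1$ and $M_{N,k}\le4$. With $L=0$, the loss allowed by (1) tends to zero as $k$ grows. Hence (1) does not hold for unrestricted $C$.

## 5 Related Work

**Averagers and Distance Costs.** Derived MDPs go back to Gordon (1995), and the analysis of Shrestha et al. (2021) builds on Pazis & Parr (2013). Fonteneau et al. (2013) and Tang et al. (2020) use Lipschitz penalties to bound values. The envelope in (4) follows that idea. Domingues et al. (2021) and Long et al. (2026) use its optimistic counterpart for online RL, the latter with Bernstein bonuses.

**Non-Parametric RL with Global Coverage.** Shah & Xie (2018) estimate $Q^*$ by nearest neighbors from $\tilde O(H^{D+7}/\varepsilon^{D+3})$ samples. Zhao & Lai (2023) obtain $\tilde O(H^{D+2}/\varepsilon^{D+2})$ with the cost-free form of (2). These results allow trajectory data but need a behavior chain that explores the entire space. Their ergodicity assumptions exclude the absorbing instances of Theorem 3.5, so the exponents do not conflict. Haußmann et al. (2026) obtain minimax exponents in $N$ for fitted Q-iteration, using a density floor and fresh data in each round.

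**Pessimism under Partial Coverage.** Single-policy guarantees and the truncation of pessimistic values appear in Jin et al. (2021); see also Rashidinejad et al. (2021). For Bellman-complete classes, the bound of Xie et al. (2021) requires order $\kappa H^4/\varepsilon^2$ samples times the log-size of the value and policy classes. Li et al. (2024) settled the tabular rate $\tilde\Theta(\kappa|\mathcal S|H^3/\varepsilon^2)$. Corollary 3.4(a) extends that rate to metric spaces and recovers it for the discrete metric.

We borrow the total-variance method and the survival-type hard instance from Azar et al. (2013). The scalar leave-one-out argument adapts Agarwal et al. (2020) and Li et al. (2024). Designing a variance penalty to preserve monotonicity follows Zhang et al. (2021).

**Algorithmic Stability.** We use the moment inequality of Bousquet et al. (2020), which sharpens Feldman & Vondrák (2019), together with the centering device of Klochkov & Zhivotovskiy (2021). Lu et al. (2026) use a related stability-based Bernstein inequality for finite MDPs with transition predictions. Here stability serves to handle overlapping neighborhoods.

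## 6 Summary

The distance cost of a DAC-MDP converts a global coverage requirement into coverage of one policy. With a floor at zero and smooth dynamics, the model attains the minimax rate for $\varepsilon\le1$ and $D\ge2$. With disjoint blocks, it does so under Lipschitz Bellman completeness, in general metric spaces and without the restriction $\varepsilon\le1$. Our analysis does not cover trajectory data or remove the logarithmic gaps. It also leaves open whether the $H^3/k$ term in Theorem 3.2 is needed.

## A Appendix: Theoretical Proofs

Through Section A.4 we condition on the source pairs, so neighbor sets and blocks are deterministic. For an index set $I$ and a bounded function $f$ of outcomes, define

$$P_I=\frac1{|I|}\sum_{i\in I}P_{x_i},\qquad \xi_I(f)=\frac1{|I|}\sum_{i\in I}f(z_i)-P_If,\qquad \sigma_I(f)=\sqrt{\mathrm{Var}_{P_I}(f)}.$$

The map $\sigma_I$ is a seminorm bounded by the sup norm, and $\sigma_I(f)^2$ is at least the average of the variances $\mathrm{Var}_{P_{x_i}}(f)$. For a Q-function $Q$, put

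$$f_Q(r,s')=r+\gamma V_Q(s'),\qquad e=Q-B[Q],\qquad v(x)=\mathrm{Var}_{P_x}\big(\gamma V_Q(s')\big).$$

Note that $P_xf_Q=B[Q](x)$. If $Q$ has values in $[0,H]$, so do $f_Q$ and $B[Q]$, and hence $e\ge-H$.

We use Bernstein's inequality in the following form. Suppose $m$ independent variables each lie in an interval of length $\Delta$ and have average variance at most $\sigma^2$. With probability at least $1-2e^{-p}$, their mean is within $\sigma\sqrt{2p/m}+2\Delta p/(3m)$ of its expectation. We also use the following result.

**Lemma A.1** (Bousquet et al., 2020, Theorem 4 with $M=0$). *Let $Z_1,\dots,Z_k$ be independent. Suppose each $g_i(Z)$ satisfies $\mathbb E[g_i\mid Z_i]=0$ and $\mathbb E[g_i\mid (Z_j)_{j\ne i}]=0$, and changes by at most $\beta$ when one coordinate $j\neq i$ changes. Then for $p\ge2$,*

$$\Big\|\sum_ig_i\Big\|_{L^p}\le12\sqrt2\,pk\beta\lceil\log_2k\rceil .$$

### A.1 From Bellman Errors to Values

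Write $\langle h\rangle_\pi=H\,\mathbb E_\pi h$. For a bounded function $W$ of the state, telescoping gives $\langle W-\gamma TW\rangle_\pi=W(\mu)$. Let $Q$ be bounded, $V=V_Q$, and $g(s,a)=V(s)-Q(s,a)\ge0$. Since $V-\gamma TV=R+g+e$,

$$V^\pi(\mu)=V(\mu)-\langle g\rangle_\pi-\langle e\rangle_\pi .\tag{5}$$

For a greedy policy of $Q$, the term $\langle g\rangle_\pi$ vanishes.

**Lemma A.2.** *Let $Q$ have values in $[0,H]$ and greedy policy $\pi_Q$. Suppose that*

$$-u-\sqrt{\theta v}-b\ \le\ e\ \le\ \sqrt{\theta v}+b$$

*for bounded functions $\theta,b\ge0$ and a function $u$ with values in $[0,\infty]$. Put $\Gamma_\pi=3H\sqrt{\langle\theta\rangle_\pi}+2H\langle\theta\rangle_\pi+2\langle b\rangle_\pi$. Then for every $\pi$,*

$$V^\pi(\mu)-\langle u\rangle_\pi-\Gamma_\pi\ \le\ V_Q(\mu)\ \le\ V^{\pi_Q}(\mu)+\Gamma_{\pi_Q}.$$

*Proof.* Fix any policy and drop the subscript. Let $X=\langle\sqrt{\theta v}\rangle$ and $Y=\langle g\rangle+X+\langle b\rangle$. Telescoping with $W=V^2$ gives $\langle\gamma^2T(V^2)\rangle\le\langle V^2\rangle$. Hence

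$$\langle v\rangle\le\big\langle(V+\gamma TV)(V-\gamma TV)\big\rangle\le2H\big\langle1+g+\sqrt{\theta v}+b\big\rangle=2H(H+Y).$$

By Cauchy–Schwarz and the AM–GM inequality,

$$X\le\sqrt{2H\langle\theta\rangle(H+Y)}\le H\sqrt{2\langle\theta\rangle}+H\langle\theta\rangle+Y/2 .$$

Rearranging gives $X+\langle b\rangle\le\langle g\rangle+\Gamma$. For $\pi$, insert this and the lower bound on $e$ into (5), where $\langle g\rangle$ cancels. For $\pi_Q$, use the upper bound on $e$ and $\langle g\rangle=0$. ∎

The next lemma transfers means and variances from the neighbors of $x$ to $x$.

**Lemma A.3.** *Let $Q$ have values in $[0,H]$. Assume either (S1), or (S2) with $Q$ being $L$-Lipschitz. If $d_I(x)<\infty$, then*

$$|P_If_Q-B[Q](x)|\le L\,d_I(x),\qquad \sigma_I(f_Q)\le\tfrac12+\sqrt{v(x)}+2\sqrt{HL\,d_I(x)}.$$

*Moreover, (S2) with constant $L$ implies (S2) with any constant $C\ge L$.*

*Proof.* The first inequality holds because $B[Q]$ is $L$-Lipschitz.

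Under (S1), call every $W:\mathcal S\to[0,H]$ admissible. Under (S2), require also that $W$ be $L$-Lipschitz. If $W$ is admissible, so is $H-W$. Applying the assumption to both gives, for pairs with the same action,

$$|R(x)-R(x')|+\gamma|TW(x)-TW(x')|\le L\,d(x,x').\tag{6}$$

Both $V=V_Q$ and $V^2/(2H)$ are admissible. Thus $m_1=\gamma TV\in[0,H]$ is $L$-Lipschitz, and $m_2=\gamma^2T(V^2)$ is $2HL$-Lipschitz. It follows that

$$\mathrm{Var}_{P_I}(\gamma V)=\frac1{|I|}\sum_{i\in I}m_2(x_i)-\Big(\frac1{|I|}\sum_{i\in I}m_1(x_i)\Big)^2\le v(x)+4HL\,d_I(x).$$

The reward has standard deviation at most $1/2$, which yields the second inequality.

Finally, if $W:\mathcal S\to[0,H]$ is $C$-Lipschitz, apply (6) to $(L/C)W$ and multiply by $C/L\ge1$. This shows that $R+\gamma TW$ is $C$-Lipschitz. ∎

### A.2 Stability of the DAC-MDP

**Lemma A.4.** *Let $Q=\tilde Q$ and $\Delta=H(1+C\bar d_{max})<\infty$, or let $Q=Q^+$ and $\Delta=H$. For any fixed $I$ of size $k$ and any $p\ge2$, with probability at least $1-4e^{-p}$,*

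$$|\xi_I(f_Q)|\le\sigma_I(f_Q)\sqrt{\frac{2p}k}+\frac{c\,H\Delta\,p\ln(2k)}{k}.\tag{7}$$

*Proof.* Write $Q_z$ and $f_z$ to show the dependence on $z=(z_1,\dots,z_N)$. All $Q_z$ take values in $[H-\Delta,H]$. So all $f_z$ take values in one interval of length $1+\gamma\Delta\le\Delta$.

*Stability.* Let $z$ and $z'$ differ in one coordinate. That coordinate has weight at most $1/k$ in each backup, and the costs are unchanged. Therefore $\|Q_z-Q_{z'}\|_\infty\le\Delta/k+\gamma\|Q_z-Q_{z'}\|_\infty$, which gives

$$\|f_z-f_{z'}\|_\infty\le\beta:=H\Delta/k .$$

*The mean function.* Condition on the outcomes outside $I$, and define $\bar f=\mathbb Ef_z$ pointwise. This is a fixed function. By Bernstein's inequality, except with probability $2e^{-p}$,

$$|\xi_I(\bar f)|\le\sigma_I(\bar f)\sqrt{2p/k}+\Delta p/k .$$

*The remainder.* For $i\in I$, let $h^i_z$ be the function $f_z-\bar f$ averaged over the $i$-th coordinate of $z$. It does not depend on $z_i$, it has mean zero at each fixed argument, and it is within $\beta$ of $f_z-\bar f$. Define

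$$g_i(z)=h^i_z(z_i)-P_{x_i}h^i_z .$$

The first two properties give $\mathbb E[g_i\mid(z_j)_{j\ne i}]=0$ and $\mathbb E[g_i\mid z_i]=0$. Changing a coordinate $j\ne i$ changes $g_i$ by at most $2\beta$. By Lemma A.1 and Markov's inequality for the $p$-th moment, except with probability $e^{-p}$,

$$|\xi_I(f_z-\bar f)|\le2\beta+\frac1k\Big|\sum_{i\in I}g_i\Big|\le c\beta p\ln(2k).$$

*The variance.* Convexity gives $\sigma_I(\bar f)\le\mathbb E\sigma_I(f_z)$. The variable $\sigma_I(f_z)$ has bounded differences $\beta$ in its $k$ random coordinates. By McDiarmid's inequality, except with probability $e^{-p}$,

$$\sigma_I(\bar f)\le\sigma_I(f_z)+\beta\sqrt{kp/2}.$$

After multiplication by $\sqrt{2p/k}$, the last term becomes $\beta p$. Combining the three bounds proves (7). ∎

**Proof of Theorem 3.1.** Apply Lemma A.4 to each of the at most $M_{N,k}$ neighbor sets, and use $\sigma_I(f_{\tilde Q})\le\Delta$. With probability at least $1-\delta$, all of them satisfy

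$$|\xi_I(f_{\tilde Q})|\le\zeta:=c\Delta\big(\sqrt{p/k}+Hp\ln(2k)/k\big).$$

For $I=kNN(x)$, equation (2) gives

$$e(x)=\xi_I(f_{\tilde Q})+\big(P_If_{\tilde Q}-B[\tilde Q](x)\big)-C\bar d(x).$$

If $B[\tilde Q]$ is $L$-Lipschitz, then $-(L+C)\bar d-\zeta\le e\le(L-C)\bar d+\zeta$. By (5), $V^\pi(\mu)-V^{\tilde\pi}(\mu)\le\langle e\rangle_{\tilde\pi}-\langle e\rangle_\pi$, and the claim follows. ∎

### A.3 The Floored DAC-MDP

**Proof of Theorem 3.2.** To avoid a union bound over neighbor sets, we allow concentration to fail on a small set of states. In the analysis only, we then set the values there to zero.

*The exceptional set.* Call $s$ *bad* if (7), with $Q=Q^+$ and $p=\iota$, fails for $I=kNN(s,a)$ for some action $a$ that has at least $k$ samples. There are at most $N/k$ such actions, so a fixed state is bad with probability at most $4(N/k)e^{-\iota}$.

By Fubini's theorem and Markov's inequality, a fixed probability measure gives the bad set mass above $1/k$ with probability at most $4Ne^{-\iota}=\delta/(2N)$. Hence, with probability at least $1-\delta$, the bad set has mass at most $1/k$ under the state marginal of $\nu^\pi$ and under the next-state law of every $x_i$. We work on this event.

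*Truncation.* Let $Q(s,a)=0$ for bad $s$, and $Q(s,a)=Q^+(s,a)$ otherwise. The policy $\pi^+$ is also greedy for $Q$. From here on, $e$ and $v$ refer to $Q$. For every $I$,

$$|P_I(f_{Q^+}-f_Q)|\le H/k,\qquad\sigma_I(f_{Q^+})\le\sigma_I(f_Q)+H/\sqrt k .\tag{8}$$

*Bellman errors.* Suppose the state of $x$ is not bad and $\bar d(x)<\infty$. Let $I=kNN(x)$ and $\bar y=\frac1k\sum_{i\in I}f_{Q^+}(z_i)$. By (7), (8) and Lemma A.3,

$$|\bar y-B[Q](x)|\le L\bar d(x)+\Big(\tfrac12+\sqrt{v(x)}+2\sqrt{HL\bar d(x)}\Big)\sqrt{\frac{2\iota}k}+\frac{cH^2\iota^2}k .$$

We have $2\sqrt{HL\bar d}\sqrt{2\iota/k}\le L\bar d+2H\iota/k$ and $2L\le C$. Therefore

$$|\bar y-B[Q](x)|\le C\bar d(x)+\sqrt{\theta v(x)}+b,\qquad\theta=\frac{2\iota}k,\quad b=\sqrt{\frac\iota k}+\frac{cH^2\iota^2}k .$$

Since $Q(x)=[\bar y-C\bar d(x)]_+$ and $B[Q]\ge0$,

$$-2C\bar d(x)-\sqrt{\theta v(x)}-b\le e(x)\le\sqrt{\theta v(x)}+b .$$

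At every other pair, $Q(x)=0$ and so $e(x)\le0$. Also $e\ge-H$ everywhere. Lemma A.2 thus applies with

$$u=\min\{2C\bar d,H\}+H\,\mathbf 1\{s\text{ is bad}\}.$$

The indicator contributes at most $H^2/k$ to $\langle u\rangle_\pi$. Both $\Gamma_\pi$ and $\Gamma_{\pi^+}$ are at most $c(\sqrt{H^3\iota/k}+H^3\iota^2/k)$, which proves the theorem. ∎

### A.4 The Block DAC-MDP

**Lemma A.5.** *The blocks exist. If $J\le k\le N$ and $\rho_k(x)<\infty$, then some block $I$ satisfies $|I|\ge k/(2J)$ and $d_I(x)\le7\rho_k(x)$.*

*Proof.* There are at most $J$ levels, and the sets kept at one level are disjoint. So the union of any collection of kept sets has at least $1/J$ of their total size. That is exactly the number of indices the collection must select. Hall's theorem, applied with $2^j$ copies of each level-$j$ set, gives disjoint selections.

Let $\rho=\rho_k(x)$, and choose $j$ with $K_j\le k<2K_j$. The source pair $x_i$ nearest to $x$ satisfies $d(x,x_i)\le\rho$ and $\rho_{K_j}(x_i)\le2\rho$. By the scanning order, its neighbor set meets a kept level-$j$ set of radius at most $2\rho$, possibly itself. Every point of that set is within $\rho+2\rho+4\rho$ of $x$. Its block has size $K_j/J\ge k/(2J)$. ∎

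On $[0,H]^I$, the partial derivatives

$$\frac{\partial\Phi_I}{\partial y_i}=\frac1{|I|}\Big(1-\frac{\alpha(y_i-\bar y)}{\sqrt{\hat\sigma^2+\alpha^2H^2}}\Big)$$

are nonnegative and sum to one. Hence $\Phi_I$ is 1-Lipschitz in the sup norm, and (4) defines a $\gamma$-contraction. Its fixed point $\hat Q$ is $C$-Lipschitz with values in $[0,H]$. Below, $\Phi_I(f)$ means $\Phi_I((f(z_i))_{i\in I})$.

**Lemma A.6.** *With probability at least $1-\delta$, every block $I$ satisfies, with $\eta=\sqrt{\iota/|I|}$,*

$$0\le P_If_{\hat Q}-\Phi_I(f_{\hat Q})\le c\big(\eta\,\sigma_I(f_{\hat Q})+\eta^2H\big).$$

*Proof. A fixed function.* Let $f$ be fixed with values in $[0,H]$. Put $\sigma=\sigma_I(f)$ and $\xi=\xi_I(f)$. The average of $(f(z_i)-P_If)^2$ over $I$ equals $\hat\sigma^2+\xi^2$ and has expectation $\sigma^2$. Its terms lie in $[0,H^2]$ and have average variance at most $H^2\sigma^2$. Two applications of Bernstein's inequality give, with probability at least $1-4e^{-\iota}$,

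$$|\xi|\le\sqrt2\,\eta\sigma+\tfrac23\eta^2H,$$

$$|\hat\sigma^2+\xi^2-\sigma^2|\le\sqrt2\,\eta H\sigma+\tfrac23\eta^2H^2\le\tfrac12\sigma^2+2\eta^2H^2 .$$

If $\eta\le1$, the first bound and $\sigma\le H/2$ give $|\xi|\le\sqrt2\,\eta H$. For $\eta>1$ this holds trivially. The second bound then yields

$$\sigma^2\le2\hat\sigma^2+8\eta^2H^2,\qquad\hat\sigma^2\le\tfrac32\sigma^2+2\eta^2H^2 .$$

Consequently $|\xi|\le2\eta\hat\sigma+5\eta^2H$. Since $\alpha=4\eta$, the penalty in $\Phi_I$ lies between $2\eta\hat\sigma+8\eta^2H$ and twice that amount. We conclude that

$$3\eta^2H\le P_If-\Phi_I(f)\le c(\eta\sigma+\eta^2H).\tag{9}$$

*Leaving out one block.* For $w\in[0,H]$, let $Q^{I,w}$ solve (4) with $\Phi_I(\cdot)$ replaced by the constant $w$. The blocks are disjoint, so $Q^{I,w}$ is independent of $(z_i)_{i\in I}$. Comparing the fixed-point equations gives

$$\|Q^{I,w}-Q^{I,w'}\|_\infty\le\max\big\{|w-w'|,\ \gamma\|Q^{I,w}-Q^{I,w'}\|_\infty\big\},$$

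so this distance is at most $|w-w'|$. Also $\hat Q=Q^{I,w^*}$ for $w^*=[\Phi_I(f_{\hat Q})]_+$, because raising a negative block value to zero does not change (4).

Apply (9) to $f_{Q^{I,w}}$, conditionally on the outcomes outside $I$, for every block $I$ and every $w\in\{0,H/N,\dots,H\}$. The total failure probability is at most $4N(N+1)e^{-\iota}\le\delta$.

For the grid point nearest $w^*$, replacing $f_{Q^{I,w}}$ by $f_{\hat Q}$ changes each of $P_If$, $\Phi_I(f)$ and $\sigma_I(f)$ by at most $H/N\le\min\{\eta,\eta^2\}H$. The margins in (9) absorb these changes. ∎

**Proof of Theorem 3.3.** By the last part of Lemma A.3, we may take $L=C$. Work on the event of Lemma A.6, with $e$ and $v$ referring to $\hat Q$.

For every block with $d_I(x)<\infty$, Lemmas A.6 and A.3 give

$$\Phi_I(f_{\hat Q})-Cd_I(x)\le P_If_{\hat Q}-Cd_I(x)\le B[\hat Q](x).$$

Since $B[\hat Q]\ge0$, we have $e\le0$. Equation (5) then gives $V^{\hat\pi}\ge V_{\hat Q}$.

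In the other direction, the same lemmas show that for every such block,

$$\begin{aligned}-e(x)&\le2Cd_I(x)+c\eta\Big(\tfrac12+\sqrt{v(x)}+2\sqrt{HCd_I(x)}\Big)+c\eta^2H\\&\le3Cd_I(x)+c\big(\eta\sqrt{v(x)}+\eta+\eta^2H\big),\end{aligned}$$

where the second step uses the AM–GM inequality and a larger $c$.

Fix a function $k(\cdot)$, and put $t(x)=\min\{1,\iota^2/k(x)\}$. Note that $J\le\iota\le\iota^2$. If $k(x)\ge\iota^2$ and $\rho_{k(x)}(x)<\infty$, Lemma A.5 supplies a block with $\eta^2\le2t(x)$ and $d_I(x)\le7\rho_{k(x)}(x)$. If $k(x)<\iota^2$, then $-e(x)\le H=Ht(x)$. So Lemma A.2 applies with

$$u(x)=21C\rho_{k(x)}(x),\qquad\theta=ct,\qquad b=c(\sqrt t+Ht).$$

With $\bar t=\mathbb E_\pi t$, Jensen's inequality gives

$$V^\pi(\mu)-V^{\hat\pi}(\mu)\le V^\pi(\mu)-V_{\hat Q}(\mu)\le\langle u\rangle_\pi+c\big(\sqrt{H^3\bar t}+H^2\bar t\,\big).$$

If $H\bar t\le1$, then $H^2\bar t\le\sqrt{H^3\bar t}$ and the theorem follows. Otherwise $\sqrt{H^3\bar t}>H$ and its bound is trivial. ∎

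### A.5 Sample Complexity

**Proof of Corollary 3.4.** We take the sets in each cover to be disjoint and call them cells. By Chernoff's bound, a cell $U$ with $\omega(U)\ge8\iota/N$ contains at least $N\omega(U)/2$ source pairs, except with probability $e^{-\iota}$. One cover has at most $N$ such cells, and we use at most $N$ covers. So all these count bounds hold together with probability at least $1-\delta$.

(a) Take a minimal cover at scale $\rho=\varepsilon/(42HL)$. Let $k(x)$ count the source pairs in the cell of $x$, with $k(x)=0$ outside the cover. Then $\rho_{k(x)}(x)\le\rho$, so the distance term of Theorem 3.3 is at most $\varepsilon/2$. On each cell $U$ with $\omega(U)>0$,

$$\min\{1,\iota^2/k(x)\}\le\frac{4\iota^2}{N\omega(U)} .$$

This follows from the count bound if $\omega(U)\ge8\iota/N$, and from $\iota\ge2$ otherwise. Since $\nu^\pi(U)\le\kappa\omega(U)$, the expectation of the left side is at most $4\kappa n(\rho)\iota^2/N$. The sampling term is therefore at most $\varepsilon/2$.

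(b) The choice of $k$ ensures $k\ge\iota$ and makes the sampling term of Theorem 3.2 at most $\varepsilon/2$. Let $h=(8\kappa n_0k/N)^{1/D}$. For large enough $c_D$ we have $h\le\varepsilon/(34HL)\le1/H$. Since $\kappa,n_0\ge1$, it follows that $k\le N$ and $h\ge N^{-1/2}$.

Use a minimal cover for each dyadic $\rho\in[h,1]$. A cell with $\omega(U)\ge8k/N$ contains at least $k$ source pairs, so $\bar d\le\rho$ on it. Hence

$$\nu^\pi(\bar d>\rho)\le8\kappa k\,n(\rho)/N\le(h/\rho)^D\le(h/\rho)^2 .$$

For arbitrary $\rho\in[2h,1]$, this gives $\nu^\pi(\bar d>\rho)\le(2h/\rho)^2$. Integrating yields $\mathbb E_\pi\min\{\bar d,1\}\le4h$. Therefore

$$\mathbb E_\pi\min\{2C\bar d,H\}\le8Ch+H\nu^\pi(\bar d>1)\le16Lh+Hh^2\le17Lh .$$

The distance term is at most $17HLh\le\varepsilon/2$. ∎

**Proof of Theorem 3.5.** *Construction.* Put $\lambda=40\varepsilon/H^2\le1/(2H)$ and $\rho=80\varepsilon/(HL)$. Let $s^{(1)},\dots,s^{(n)}$ be the separated states, let $\mu$ be uniform on them, and let $\mathcal A=\{-1,1\}$. For $\psi\in\{-1,1\}^n$, define

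$$F_\psi(s)=\sum_j\psi_j\big[1-2d(s,s^{(j)})/\rho\big]_+ .$$

At most one term is nonzero at any state, so $|F_\psi|\le1$ and $F_\psi(s^{(j)})=\psi_j$. Each term is $(2/\rho)$-Lipschitz. If different terms $j$ and $l$ are nonzero at $s$ and $s'$, then

$$|F_\psi(s)-F_\psi(s')|\le2-\tfrac2\rho\big(d(s,s^{(j)})+d(s',s^{(l)})\big)\le\tfrac2\rho\,d(s,s').$$

So $F_\psi$ is $(2/\rho)$-Lipschitz.

The state $\dagger$ is absorbing with reward zero. Every other state gives reward one. From $(s,a)$ with $s\ne\dagger$, the next state is drawn from $\mu$ with probability $\gamma+\lambda aF_\psi(s)$, and is $\dagger$ otherwise.

For $Q$ with values in $[0,H]$, the function $B[Q]$ has Lipschitz constant at most $2\lambda H/\rho=L$ away from $\dagger$. Its values lie in $[0,H]$, and $\dagger$ is at distance at least $H/L$ from the other states. Hence (S1) holds.

Let $\omega$ put mass $1/(\kappa n)$ on each of the $2n$ pairs $(s^{(j)},a)$, and mass $1-2/\kappa\ge1/\kappa$ on $(\dagger,1)$. An optimal policy maximizes the survival probability, so it plays $\psi_j$ at $s^{(j)}$. We let it play $1$ at $\dagger$. Its occupancy gives each $(s^{(j)},\psi_j)$ mass at most $1/n$, which proves property 1.

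*Loss.* For a stationary policy $\pi$, let $m=\frac1n\sum_j\pi(-\psi_j\mid s^{(j)})$. Then

$$V^\pi(\mu)=\frac1{1-\gamma(\gamma+\lambda-2\lambda m)} .$$

The denominator is at most $2/H$ at $m=0$, and at most $5/(2H)$ in general. Therefore

$$V^*(\mu)-V^\pi(\mu)\ge2\gamma\lambda mH^2/5\ge8\varepsilon m .$$

*Information.* Both $q=\gamma+\lambda$ and $q=\gamma-\lambda$ satisfy $q(1-q)\ge1/(8H)$. Bounding KL divergence by $\chi^2$ divergence, the KL divergence between the two Bernoulli laws, in either order, is at most $32\lambda^2H$.

Flipping one coordinate of $\psi$ affects source pairs of total $\omega$-mass $2/(\kappa n)$. The KL divergence between the two dataset laws is thus at most

$$\frac{64N\lambda^2H}{\kappa n}=\frac{102400\,N\varepsilon^2}{\kappa nH^3}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So under these two MDPs, the expected probabilities of the wrong action at the flipped state sum to at least $1/2$. Averaging over coordinates and over $\psi$, some $\psi$ has $\mathbb Em\ge1/4$. Since $m\le1$, this forces $\Pr(m>1/8)\ge1/7$. On that event the loss exceeds $\varepsilon$. ∎
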